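# Exactly How Accurate Is Accurate Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

What is the largest primitive error that a learning state can tolerate? Peng et al. (2026a) certify a sufficient tolerance for von Mises–Fisher learning by bounding each class's score error separately. All classes, however, evaluate the same primitive. We use this dependence to prove guarantees with matching lower bounds.

For cross-entropy, the worst-case error is computed exactly by submodular minimization, which gives the optimal tolerance at every state and budget in polynomial time. A closed-form certificate is within a factor of two. For total variation, we obtain a factor independent of the state. For feature gradients, we obtain the factor $\sqrt{\pi/2}+o(1)$ under an explicit small-budget condition. Unless $\mathsf P=\mathsf{NP}$, this factor cannot be improved, and no constant factor is possible without a restriction on the budget. The earlier tolerances can be smaller than ours by arbitrarily large factors for all three quantities. We also reduce the constant in the underlying Bessel-ratio bound from $1/4$ to its optimal value $0.08345\ldots$.

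## 1 Introduction

Probabilistic learning objectives pass approximate special-function values through scores, a softmax, and a derivative. Peng et al. (2026a) bound the resulting errors at a fixed learning state and invert their bounds into a certified tolerance for the primitive. That tolerance belongs to a particular certificate. When the certificate rejects an allowance, it does not tell us whether any error of that size could break the budget.

We ask the question that does not depend on a certificate: **what is the largest allowance under which every primitive error meets the budget, and can it be computed?**

The answer comes from one structural fact. Each score error is the integral of a common function over an oriented interval. Overlapping intervals therefore have dependent errors, and each score responds monotonically to the common function. Existing exact softmax bounds concern independent score intervals (Rezazadeh and Gholami Davoodi, 2026) and cannot use this dependence.

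This paper makes three contributions.

1. We compute the optimal loss and prediction tolerances exactly, and the probability and gradient tolerances within explicit factors (Theorem 5). The earlier tolerances lose unbounded factors (Proposition 7).
2. We show that the gradient factor is best possible in polynomial time, and that a budget restriction is necessary, unless $\mathsf P=\mathsf{NP}$ (Theorem 6).
3. We find the sharp constant in the uniform primitive allowance of Peng et al. (Theorem 8).

## 2 Problem Setup and the Optimal Benchmark

### 2.1 A shared primitive for vMF learning

We use the model of Peng et al. (2026a). In dimension $p\ge5$, put $\nu=p/2-1$, $\Phi_\nu(x)=\log I_\nu(x)-\nu\log x$, and $R_\nu=\Phi_\nu'=I_{\nu+1}/I_\nu$. A *paired realization* $(F,A)$ has $F'=A$ continuous and $A(0)=0$.

A state has $C\ge2$ classes with unit directions $\mu_j$, concentrations $k_j\ge0$, and biases $c_j$. It also specifies a feature $f$, a temperature $\tau>0$, and a target $y$. Write $k_j\mu_j+f/\tau=r_ju_j$, where $r_j\ge0$ and $u_j$ is a unit vector, or $u_j=0$ if $r_j=0$. The computed scores and probabilities are
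$$\widehat q_j=F(r_j)-F(k_j)+c_j,\qquad w=\operatorname{softmax}(\widehat q).$$
The exact scores $q$ and probabilities $P$ use $\Phi_\nu$ in place of $F$.

Let $\mathcal I_j$ be the interval between $k_j$ and $r_j$, let $g_j$ be its length, and set $\chi_j=\operatorname{sgn}(r_j-k_j)\mathbf 1_{\mathcal I_j}$. The primitive error $\delta=R_\nu-A$ determines
$$z_j:=q_j-\widehat q_j=\int\chi_j\,\delta,\qquad P_j=\frac{w_je^{z_j}}{\sum_iw_ie^{z_i}}.\tag{1}$$
The errors in cross-entropy, probabilities, and the feature gradient are
$$E_L=\Big|\log\sum_jw_je^{z_j-z_y}\Big|,\qquad E_P=\tfrac12\|P-w\|_1,\tag{2}$$
$$E_g=\frac1\tau\Big\|\sum_j(P_j-w_j)A(r_j)u_j+\sum_j(P_j-\mathbf 1_{j=y})\,\delta(r_j)u_j\Big\|_2.\tag{3}$$

### 2.2 Optimal tolerance at a fixed state

Let $\mathcal D_b$ be the set of continuous $\delta$ with $\delta(0)=0$ and $|\delta|\le b$. For $G\in\{L,P,g\}$, use (1)–(3) to define
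$$W_G(b)=\sup_{\delta\in\mathcal D_b}E_G,\qquad b_G^{\rm opt}(\epsilon)=\sup\{b:W_G(b)\le\epsilon\}.$$
Every certificate valid on $\mathcal D_b$ is at least $W_G(b)$. No such certificate can accept more than $b_G^{\rm opt}$.

The definition also has a design interpretation. If $(F,A)$ is the exact pair, then $(F+\int\delta,A+\delta)$ ranges over all paired realizations with error at most $b$. In that case $b_G^{\rm opt}$ is precisely the accuracy that an implementation must be required to meet.

For comparison, put $Z_j^\pm=w_j+\sum_{i\ne j}w_ie^{\pm b(g_i+g_j)}$. The objective-conditioned contract of Peng et al. is
$$B_L^0=\log Z_y^+,\qquad B_g^0=\frac{2B_P^0+2b(1-w_y)}\tau,$$
$$B_P^0=\min\Big\{\tanh\frac{b\max_jg_j}2,\ \frac12\sum_jw_j\max\Big(1-\frac1{Z_j^+},\frac1{Z_j^-}-1\Big)\Big\}.$$
Their gradient bound also uses $|R_\nu(r_j)|\le1$. With $H=\max_j|A(r_j)|$, this excludes no member of $\mathcal D_b$ when $H+b\le1$.

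## 3 From Shared Primitive Error to Tight Contracts

### 3.1 Pairwise geometry and the optimal loss contract

The endpoints $k_j,r_j$ divide their convex hull into at most $2C-1$ *cells*. Let $\lambda_m$ be the length of cell $m$, and $\chi_{jm}$ the value of $\chi_j$ on it. Define
$$\bar\chi=\sum_jw_j\chi_j,\qquad D_{ij}=\int|\chi_i-\chi_j|,\qquad D=\max_{i,j}D_{ij}.$$
Then $|z_i-z_j|\le bD_{ij}$ and $D_{ij}\le g_i+g_j\le2\|f\|/\tau$.

**Lemma 1 (Two extremal errors).** Fix a class $a$ and a sign $\sigma$. Let $\delta_a^\sigma$ equal $-b\chi_a$ on $\mathcal I_a$ and $\sigma b$ elsewhere. Under this error, $z_j-z_a=bD_{aj}$ simultaneously for all $j$ with $\sigma\chi_j\ge0$.

For a set $S$ of cells outside $\mathcal I_y$, let $\delta_S$ equal $-b\chi_y$ on $\mathcal I_y$, $+b$ on $S$, and $-b$ elsewhere. Put
$$\Psi_b(S)=\sum_jw_j\exp\int(\chi_j-\chi_y)\,\delta_S.$$
With $\varphi(t)=e^t-1-t$, also define
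$$B_L(b)=\log\Big[1+b\int|\bar\chi-\chi_y|+\sum_jw_j\,\varphi(bD_{yj})\Big].$$
Sorting the endpoints evaluates $B_L$ in $O(C\log C)$ operations.

**Theorem 2 (Optimal loss contract).** At every state and every $b\ge0$:

- **(a)** $W_L(b)=\log\max_S\Psi_b(S)$, and $\Psi_b$ is supermodular. Hence $W_L(b)$ is computable in polynomial time.
- **(b)** $B_L(b/2)\le W_L(b)\le B_L(b)\le\log\sum_jw_je^{bD_{yj}}\le B_L^0(b)$.
- **(c)** If no two oppositely oriented intervals share a cell outside $\mathcal I_y$, then $W_L(b)=B_L(b)=\log\sum_jw_je^{bD_{yj}}$. This includes all states with a common concentration.

### 3.2 A probability contract with a uniform constant

Let $J_{jm}=w_j\lambda_m(\chi_{jm}-\bar\chi_m)$. Let $\Gamma_P$ be the maximum of $\frac12\sum_{j,m}J_{jm}\langle a_j,a'_m\rangle$ over unit vectors $a_j,a'_m$, which is a semidefinite program. Define
$$T(b)=\min_a\sum_jw_j\big(e^{bD_{aj}}-1\big),\qquad B_P(b)=\min\Big\{T(b),\ \Gamma_P\frac{e^{bD}-1}D\Big\},$$
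with $B_P=0$ if $D=0$.

**Theorem 3 (Probability contract).** At every state and every $b\ge0$,
$$W_P(b)\le B_P(b)\le1.783\,e^{bD}\,W_P(b).$$
Whenever $W_P(b)<1/38$, we also have
$$T(b)\le\frac{40\,W_P(b)}{1-38\,W_P(b)}.\tag{4}$$

Inequality (4) places no restriction on $bD$. It therefore covers saturated states, where first-order analysis fails.

### 3.3 Retaining class directions in the gradient

Form a matrix $M$ with two kinds of columns:

- $\sum_jJ_{jm}A(r_j)u_j$ for each cell $m$;
- $\sum_{j:r_j=\rho}(w_j-\mathbf 1_{j=y})u_j$ for each distinct positive radius $\rho$.

Set
$$\Gamma_g^2=\max\{\langle M^\top M,X\rangle:X\succeq0,\ X_{ii}=1\},\qquad \eta(b)=bD(HD+2)e^{bD},$$
$$B_g(b)=\frac b\tau\big[\Gamma_g+(1-w_y)\eta(b)\big].$$
Call a state *regular* if $r_y>0$ and $r_y\ne r_j$ for all $j\ne y$. No lower bound on these separations is needed.

**Theorem 4 (Gradient contract).** At every state, $W_g(b)\le B_g(b)$. If the state is regular and $\eta(b)<1$, then
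$$B_g(b)\le\frac{\sqrt{\pi/2}+\eta(b)}{1-\eta(b)}\,W_g(b).$$

Appendix B proves the results of this section.

## 4 From Learning Budgets to Optimal Tolerance

### 4.1 Inverting the contracts

Each $B_G$ is continuous and nondecreasing, so bisection finds $b_G^{\rm cert}=\sup\{b:B_G(b)\le\epsilon\}$.

**Theorem 5 (Optimal and near-optimal tolerance).** Fix a state and a budget $\epsilon>0$. Then
$$b_G^{\rm cert}\le b_G^{\rm opt}\le K_G\,b_G^{\rm cert}$$
with the following factors.

- **(a) Loss.** $K_L=2$. Moreover, $b_L^{\rm opt}$ itself is computable to any prescribed precision in polynomial time.
- **(b) Probabilities.** If $\epsilon<1/38$, then
$$K_P=\min\Big\{\frac{40}{1-38\epsilon},\ 1.783\,e^{b_P^{\rm opt}D}\Big\}.$$
- **(c) Feature gradient.** If the state is regular and $\eta_0:=\eta\big(2\tau\epsilon/(1-w_y)\big)<1/2$, then
$$K_g=\frac{\sqrt{\pi/2}+\eta_0}{1-\eta_0}.$$

If class $a$ is the unique computed prediction, the supremum of the allowances that always preserve it is exactly $\min_{j\ne a}(\widehat q_a-\widehat q_j)/D_{aj}$, where division by zero gives $+\infty$.

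A joint tolerance is the minimum of the individual tolerances, so the largest relevant factor applies to it.

For a numerical illustration of (c), take $\|f\|=1$, $\tau=0.1$, $H\le1$, and $\epsilon=10^{-5}$. Then $K_g<1.28$ if $w_y\le0.9$, and $K_g<1.48$ if $w_y\le0.99$. Both bounds hold in every dimension and for any number of classes.

### 4.2 Limits of efficient gradient certification

Say that an algorithm *achieves factor $K$* if it always returns a value in $[b_g^{\rm opt}/K,\ b_g^{\rm opt}]$.

**Theorem 6 (Matching hardness).** Let $(F,A)$ be the second-order pair of Appendix E or the exact pair. Unless $\mathsf P=\mathsf{NP}$:

- **(a)** No polynomial-time algorithm achieves a constant factor $K<\sqrt{\pi/2}$, even on regular states with $\eta_0$ below any fixed positive constant.
- **(b)** If $\eta_0$ is unrestricted, no polynomial-time algorithm achieves any constant factor, even on regular states.

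Appendices C and D prove these two theorems.

## 5 A Controlled Comparison

The gain over the earlier tolerance $b_G^0=\sup\{b:B_G^0(b)\le\epsilon\}$ already appears near a two-class decision boundary.

**Proposition 7 (Unbounded gain).** Take two classes with equal concentrations, equal biases, and distinct directions, and let $0<\epsilon<1/2$. Let $f$ approach a point where $r_1=r_2$ and $g_1=g_2=g>0$, through points where $r_1\ne r_2$. Then
$$\frac{b_L^{\rm cert}}{b_L^0}=\frac{g_1+g_2}{|r_1-r_2|}\to\infty,\qquad \frac{b_P^{\rm cert}}{b_P^0}\to\infty,\qquad \liminf\frac{b_g^{\rm cert}}{b_g^0}\ge1+\frac{\tanh(g\tau\epsilon)}{\tau\epsilon}.$$
The last bound tends to $1+g$ as $\epsilon\to0$, and scaling $f$ makes $g$ arbitrarily large.

*Proof.* Here $D=|r_1-r_2|\to0$ and $w\to(\frac12,\frac12)$. The loss identity follows from Theorem 2(c). For fixed $b$, we have $B_P\to0$ and $B_P^0\to\frac12\tanh(bg)$, which gives the second claim.

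Next, $\Gamma_g$ is at most the sum of the column norms of $M$. This sum is at most $HD+2(1-w_y)\to1$. Since $\eta(b)\to0$, we obtain $\liminf b_g^{\rm cert}\ge\tau\epsilon$. Meanwhile, $b_g^0$ tends to the root $b\le\tau\epsilon$ of $b+\tanh(bg)=\tau\epsilon$. The third claim follows because $\tanh(bg)/b$ is decreasing. ∎

## 6 Discussion and Scope

**What optimality means.** The lower bounds concern all errors consistent with an allowance. Further knowledge of a particular error, such as its sign or smoothness, can permit a larger tolerance. The gain also depends on the state: for pairwise disjoint intervals, Theorem 2(c) shows that $B_L^0$ is already optimal. For probabilities and gradients, one can always use the smaller of our bound and the earlier one.

**Nonuniform envelopes.** Suppose $|\delta(x)|\le b\,e(x)$ with $e$ continuous and $0<e\le1$. Substituting $\int_0^xe$ for $x$ shows that Theorems 2 and 3 hold with lengths measured by $e(x)\,dx$. In Theorem 4, also multiply the column of radius $\rho$ by $e(\rho)$. The same proof applies, with $\eta/e(r_y)$ replacing $\eta$ in the approximation factor and its hypothesis.

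**Mathematical and computational scope.** The results concern fixed states and exclude rounding in the learning implementation. Algorithms read real inputs to polynomially many bits, and semidefinite values are rounded upward. The hard instances have growing dimension, class count, and $\|f\|/\tau$. We do not claim that the constants in Theorem 3 are optimal. No experiments were run, so the size of the gain on trained models is unmeasured.

# Supplementary Material

## A Related Work

**Numerical tolerance in vMF learning.** The model, the inversion of contracts, and the observation that common score errors cancel are due to Peng et al. (2026a). The second-order pair and its Riccati barrier analysis appear in Peng et al. (2026a,b) and rest on the large-order expansion of Olver (1954). Measuring a method against the worst case consistent with its information is the viewpoint of optimal recovery (Micchelli and Rivlin, 1977).

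**Softmax verification.** Wei et al. (2023) give convex softmax bounds. Rezazadeh and Gholami Davoodi (2026) optimize linear functions of softmax exactly over a score box, and note that further gains need more information, such as score correlations. Xie and Alanwar (2026) retain correlations in sound enclosures by subtracting scores before bounding them. Our pairwise bounds and prediction test use the same elementary idea. Ataei (2026) proves hardness results for attention that arise from bilinear scores. In our problem, scores are linear in the error.

**Optimization tools.** Solving a supermodular worst-case problem by submodular minimization is an established technique; see Mukherjee and Panda (2026) for a recent use. Our work is to find this structure in the loss, to prove the nonlinear lower bounds, and to construct the reductions. We use the following published results.

- **(T1)** A submodular function can be minimized with polynomially many evaluations and arithmetic operations (Schrijver, 2000).
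- **(T2)** For a real matrix $J$, the maximum of $\sum J_{jm}\langle a_j,a'_m\rangle$ over unit vectors lies between $\|J\|_{\infty\to1}$ and $1.783\|J\|_{\infty\to1}$ (Krivine, 1979). Its algorithmic use is due to Alon and Naor (2006).
- **(T3)** For a real matrix $M$, the value $\Gamma_g$ of Section 3.3 lies between $\|M\|_{\infty\to2}$ and $\sqrt{\pi/2}\,\|M\|_{\infty\to2}$ (Rietz, 1974; Nesterov, 1998).
- **(T4)** Approximating $\|M\|_{\infty\to2}=\|M^\top\|_{2\to1}$ within any constant factor below $\sqrt{\pi/2}$ is NP-hard (Briët et al., 2015, Theorem 1.3).
- **(T5)** Let $\Pi$ be a sum of $m$ terms $\pm x_ix_jx_l$, each in three distinct variables. For every fixed $0<\xi<1/2$, it is NP-hard to distinguish $\max\Pi\ge(1-\xi)m$ from $\max\Pi\le\xi m$ on $\{\pm1\}^n$ (Håstad, 2001).

## B Proofs of the Contracts

### B.1 Finite reduction and Lemma 1

The errors (2)–(3) depend continuously on the means of $\delta$ over the cells and its values at the distinct positive radii, and on nothing else. These numbers lie in $[-b,b]$.

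Conversely, every point of this cube is a limit of such data from $\mathcal D_b$. Take a function that is constant on each cell, and interpolate linearly to the prescribed values in shrinking neighborhoods of the endpoints and of zero. Hence $W_G(b)$ is a maximum over the cube, and it is continuous and nondecreasing in $b$. In particular, any measurable $\delta:\mathbb R\to[-b,b]$ gives a lower bound on $W_L$ and $W_P$.

For Lemma 1, we have $-\chi_a(\chi_j-\chi_a)=1-\chi_a\chi_j=|\chi_j-\chi_a|$ almost everywhere on $\mathcal I_a$. Outside $\mathcal I_a$, we have $\sigma\chi_j=|\chi_j-\chi_a|$. Integrating proves the lemma. ∎

### B.2 Cross-entropy: proof of Theorem 2

**(a)** Put $Z(\delta)=\sum_jw_je^{z_j-z_y}$. The function $\log Z$ is convex and vanishes at zero, so $\log Z(-\delta)\ge-\log Z(\delta)$. Therefore $W_L=\max\log Z$.

On $\mathcal I_y$, we have $\chi_y(\chi_j-\chi_y)\le0$ for every $j$. The choice $\delta=-b\chi_y$ there maximizes all exponents at once. By convexity, the remaining cell means may be taken to be $\pm b$. Thus $e^{W_L}=\max_S\Psi_b(S)$.

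Let $t_j(S)>0$ be the $j$th summand of $\Psi_b(S)$. For distinct cells $m,m'$ outside both $S$ and $\mathcal I_y$,
$$t_j(S\cup\{m,m'\})-t_j(S\cup\{m\})-t_j(S\cup\{m'\})+t_j(S)=t_j(S)\big(e^{2b\lambda_m\chi_{jm}}-1\big)\big(e^{2b\lambda_{m'}\chi_{jm'}}-1\big).$$
This is nonnegative because $\chi_j$ does not change sign. So $\Psi_b$ is supermodular, and (T1) applies to $-\Psi_b$.

At finite precision, round each value within $\gamma/2$ and add $\gamma|S|^2$. This preserves supermodularity and changes the maximum by $O(\gamma C^2)$.

**(b)** Write $c_L=\int|\bar\chi-\chi_y|$ and
$$Z(\delta)-1=\int(\bar\chi-\chi_y)\,\delta+\sum_jw_j\varphi(z_j-z_y).\tag{5}$$
Since $0\le\varphi(t)\le\varphi(|t|)$ and $\varphi$ increases on $[0,\infty)$, we get $W_L\le B_L$. The next two inequalities follow from $c_L\le\sum_jw_jD_{yj}$, $D_{yy}=0$, and $D_{yj}\le g_y+g_j$.

Let $V=e^{W_L(b)}-1$. Taking $\delta=b\operatorname{sgn}(\bar\chi-\chi_y)$ in (5) gives $bc_L\le V$.

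Now average (5) over $\delta_y^+$ and $\delta_y^-$. The linear terms cancel outside $\mathcal I_y$ and are nonnegative inside it. By Lemma 1, each class attains $z_j-z_y=bD_{yj}$ under at least one of the two errors. Hence $\sum_jw_j\varphi(bD_{yj})\le2V$.

The power series of $\varphi$ gives $\varphi(t/2)\le\varphi(t)/4$ for $t\ge0$. Consequently
$$e^{B_L(b/2)}-1\le\frac V2+\frac{2V}4=V.$$

**(c)** On each cell outside $\mathcal I_y$, let $\delta/b$ be the common sign of the nonzero $\chi_j$. On $\mathcal I_y$, let $\delta=-b\chi_y$. Then $z_j-z_y=bD_{yj}$ for all $j$, and (b) forces equality. ∎

### B.3 Probabilities: proof of Theorem 3

Write $\mathbb E_j$ and $\mathbb E_{ij}$ for averages over independent classes with law $w$. We may assume $bD>0$.

**Validity of $T$.** Fix $a$, and put $X_j=e^{z_j-z_a}$ and $\bar X=\mathbb E_jX_j$.

- If $\bar X\ge1$, then $E_P=\mathbb E_j(X_j/\bar X-1)_+\le\mathbb E_j(X_j-1)_+$.
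- If $\bar X\le1$, then $E_P=\mathbb E_j(1-X_j/\bar X)_+\le\mathbb E_j(1-X_j)_+$.

In both cases,
$$E_P\le\mathbb E_j\big(e^{bD_{aj}}-1\big).\tag{6}$$

**The semidefinite bound.** Put $\zeta_j=z_j-\mathbb E_iz_i$ and $l=\frac12\mathbb E_j|\zeta_j|$. Then $|\zeta_j|\le bD$, and $\mathbb E_je^{\zeta_j}\ge1$ by Jensen's inequality. The same two expressions for $E_P$, with chord bounds for the exponential, give
$$\frac{1-e^{-bD}}{bD}\,l\le\mathbb E_j(1-e^{\zeta_j})_+\le E_P\le\mathbb E_j(e^{\zeta_j}-1)_+\le\frac{e^{bD}-1}{bD}\,l.$$
The maximum of $l$ is $\frac b2\|J\|_{\infty\to1}$, and the outer coefficients have ratio $e^{bD}$. With (T2) and (6), this proves the first assertion.

**The uniform bound.** Rescale the axis so that $b=1$, and write $W=W_P$. The function $\psi(t)=1-e^{-|t|}$ is subadditive, is increasing and concave on $[0,\infty)$, and satisfies $\psi(\log Y)\le|Y-1|$. For every $|\delta|\le1$, the ratios $Y_j=P_j/w_j$ therefore satisfy
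$$\mathbb E_j\psi(\log Y_j)\le2W,\qquad \mathbb E_{ij}\psi(z_i-z_j)\le4W.\tag{7}$$

*Step 1: the signed lengths concentrate.* Apply (7) to $\delta\equiv1$. There is then a real number $\ell$ such that $\theta_j=|r_j-k_j-\ell|$ satisfies $\mathbb E_j\psi(\theta_j)\le2W$.

Let $\chi'_j$ be the oriented indicator of the interval from $k_j$ to $k_j+\ell$, and put $z'_j=\int\chi'_j\delta$. Then
$$\int|\chi_j-\chi'_j|=\theta_j,\qquad D'_{ij}:=\int|\chi'_i-\chi'_j|=2\min\{|k_i-k_j|,|\ell|\}.$$
By (7) and subadditivity, $\mathbb E_{ij}\psi(z'_i-z'_j)\le8W$ for every $|\delta|\le1$.

*Step 2: the intervals concentrate.* We claim that $\mathbb E_{ij}\psi(D'_{ij})\le32W$. This is immediate if $\ell=0$. Otherwise, tile $\mathbb R$ by blocks of length $|\ell|$.

For each pair $i,j$, the integral of $\chi'_i-\chi'_j$ over some block has magnitude at least $D'_{ij}/4$. To see this, consider the left endpoints of the two intervals.

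- If they lie in the same block, the integral over that block has magnitude $|k_i-k_j|$.
- If they lie in adjacent blocks, three consecutive blocks are involved. The magnitudes on the outer two sum to $|k_i-k_j|$.
- Otherwise, the intervals meet disjoint sets of blocks, and some magnitude is at least $|\ell|/2$.

Let $\delta$ take independent uniform signs on the blocks. Flipping the sign on the selected block changes $z'_i-z'_j$ by at least $D'_{ij}/2$. Subadditivity and concavity give
$$\mathbb E_\delta\,\psi(z'_i-z'_j)\ge\tfrac12\psi(D'_{ij}/2)\ge\tfrac14\psi(D'_{ij}).$$
Averaging over $i,j$ proves the claim.

Since $D_{ij}\le D'_{ij}+\theta_i+\theta_j$, we obtain $\mathbb E_{ij}\psi(D_{ij})\le36W$. Choose a class $a$ with $\mathbb E_j\psi(D_{aj})\le36W$.

*Step 3: exponential tails.* For every $|\delta|\le1$,
$$\psi(\log Y_a)\le\mathbb E_j\big[\psi(D_{aj})+\psi(\log Y_j)\big]\le38W,$$
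so $Y_a\ge1-38W$.

Partition the classes into $\mathcal C_+=\{j:r_j\ge k_j\}$ and its complement $\mathcal C_-$. Under $\delta_a^\sigma$, Lemma 1 gives $Y_j=Y_ae^{D_{aj}}$ for $j\in\mathcal C_\sigma$. Hence
$$(1-38W)\sum_{j\in\mathcal C_\sigma}w_je^{D_{aj}}\le P(\mathcal C_\sigma)\le w(\mathcal C_\sigma)+W.$$
Adding the two inequalities yields $(1-38W)(1+T)\le1+2W$, which is (4). ∎

### B.4 Feature gradients: proof of Theorem 4

Let $P(t)=\operatorname{softmax}(\widehat q+tz)$ for $0\le t\le1$. Let $\bar z_t$ and $v_t$ be the mean and variance of $z$ under $P(t)$. Differentiation gives
$$P'_j=P_j(z_j-\bar z_t),\qquad P''_j=P_j\big[(z_j-\bar z_t)^2-v_t\big].$$
Since $P_j(t)\le w_je^{bD}$,
$$\|P''(t)\|_1\le2v_t\le2\sum_{j\ne y}P_j(t)(z_j-z_y)^2\le2(1-w_y)b^2D^2e^{bD}.$$
Also, (6) with $a=y$ gives $\|P-w\|_1\le2(1-w_y)bDe^{bD}$.

Let $x$ list the cell means and radial values of $\delta$. The vector inside the norm in (3) equals
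$$Mx+\sum_j\big[P_j-w_j-P'_j(0)\big]A(r_j)u_j+\sum_j(P_j-w_j)\delta(r_j)u_j.$$
By Taylor's formula, the last two sums have total norm at most
$$(1-w_y)\big(Hb^2D^2+2b^2D\big)e^{bD}=(1-w_y)\,b\,\eta(b).$$
Maximizing over the cube gives
$$\big|\tau W_g(b)-b\|M\|_{\infty\to2}\big|\le(1-w_y)\,b\,\eta(b).\tag{8}$$
Together with (T3), this proves $W_g\le B_g$.

At a regular state, $(w_y-1)u_y$ is a column of $M$, so $\|M\|_{\infty\to2}\ge1-w_y$. Consequently
$$\tau W_g\ge b\|M\|_{\infty\to2}(1-\eta),\qquad \tau B_g\le b\|M\|_{\infty\to2}\big(\sqrt{\pi/2}+\eta\big).\tag{9}$$
Dividing completes the proof. ∎

## C Tolerance Inversion: Proof of Theorem 5

The inequality $b_G^{\rm cert}\le b_G^{\rm opt}$ follows from $W_G\le B_G$.

For the loss, Theorem 2(b) gives $K_L=2$. If $b_L^{\rm cert}$ is finite, bisection on $[b_L^{\rm cert},2b_L^{\rm cert}]$ using Theorem 2(a) computes $b_L^{\rm opt}$.

For $G\in\{P,g\}$, the ratio $B_G(b)/b$ is nondecreasing. If $W_G(b)\le\epsilon$ and $B_G(b)\le KW_G(b)$ with $K\ge1$, then
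$$B_G(b/K)\le B_G(b)/K\le\epsilon.$$
Part (b) now follows from Theorem 3.

For (c), put $b_0=2\tau\epsilon/(1-w_y)$. By (9), $W_g(b_0)\ge2\epsilon(1-\eta_0)>\epsilon$. Every $b$ with $W_g(b)\le\epsilon$ therefore has $\eta(b)\le\eta_0$, and Theorem 4 applies.

Finally, the infimum of $q_a-q_j$ over $\mathcal D_b$ is $\widehat q_a-\widehat q_j-bD_{aj}$. This gives the prediction tolerance. ∎

## D Hardness of Gradient Tolerance: Proof of Theorem 6

### D.1 Encoding a polynomial in a vMF state

Let $h\in\{1,2\}$. Let $Q:[-1,1]^n\to\mathbb R^d$ be a sum of multilinear monomials of degree $h$, with vector coefficients of norm in $(0,1]$. Assume that every variable occurs and that $N:=\max\|Q\|\ge1$. We build a state whose optimal tolerance determines $N$.

**Intervals, weights, and directions.** Associate $x_i$ with the block $[(i-1)\Lambda,i\Lambda]$. Each class receives a positively oriented interval, a weight $\omega_j$, and a unit vector $u_j^0$. Classes belonging to a monomial with coefficient $a$ have weight $\|a\|$.

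- For $a\,x_i$, create two classes. One has block $i$ and direction $a/\|a\|$. The other has a zero-length interval and the opposite direction.
- For $a\,x_ix_l$ with $i<l$, create four classes. The block ranges $[i,l]$ and $(i,l)$ receive direction $a/\|a\|$. The ranges $[i,l)$ and $(i,l]$ receive the opposite direction.
- Add the target and one further class, with weight one, zero-length intervals, and opposite directions.

Place the target at $(n+1)\Lambda$ and all other zero-length intervals at zero. Let $C\ge n$ be the number of classes, and set $\Lambda=C^{4h-2}$ and $\Omega=\sum_j\omega_j\in[2,C]$. By construction, $\sum_j\omega_ju_j^0=0$, and all endpoints are $O(C^7)$.

**Realization.** Put $U=C^{15}+d$, $\nu=U^2$, and $\tau=1$. The dimension $p=2\nu+2$ is polynomial in the input size. Let $f=Ue_0$, where $e_0$ is a unit vector orthogonal to $\mathbb R^d$. Translate every interval by $U^2$ to define $k_j$ and $r_j$. Set
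$$\alpha_j=\frac{r_j^2-k_j^2+U^2}{2r_jU}=O(C^{-8}),\qquad u_j=\alpha_je_0+\sqrt{1-\alpha_j^2}\,u_j^0,\qquad \mu_j=\frac{r_ju_j-f}{k_j}.$$
Then $\|\mu_j\|=1$ and $k_j\mu_j+f=r_ju_j$. Choose the biases so that $w_j=\omega_j/\Omega$. The state is regular, and its data are computable to any precision in polynomial time.

Put $a_0=\sqrt2-1$. Since $r_j/\nu=1+O(C^{-23})$, the formula for $A_{2,\nu}$ in Appendix E gives
$$A(r_j)u_j=a_0u_j^0+O(C^{-8}).$$
By Theorem 8, the same estimate holds for $A=R_\nu$.

**The tolerance.** Write $\beta=b\Lambda\le1/C$, and let $x_i$ be the mean of $\delta/b$ on block $i$. These vectors $x$ are dense in $[-1,1]^n$. The classes of one monomial contribute to $\sum_j\omega_je^{z_j}u_j^0$ exactly
$$a\big(e^{\beta x_i}-1\big)\qquad\text{or}\qquad a\big(e^{\beta x_i}-1\big)\big(e^{\beta x_l}-1\big)\exp\Big(\beta\sum_{i<t<l}x_t\Big).$$
Therefore
$$\sum_j\omega_je^{z_j}u_j^0=\beta^h\big[Q(x)+O(C^2\beta)\big],\qquad \sum_j\omega_je^{z_j}=\Omega\big[1+O(C\beta)\big].$$
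The second sum in (3) has norm at most $2b$. Using $\sum_jw_ju_j^0=0$ and $N\ge1$, we obtain
$$\Omega\,W_g(\beta/\Lambda)=a_0\beta^hN\big[1+O(C^2\beta)\big]+O\big(C\beta/\Lambda+C^{-7}\big).$$

Choose $\epsilon=a_0C^{-6}/\Omega$ and put $\beta_*=(C^6N)^{-1/h}$. For $\beta\in[\beta_*/2,2\beta_*]$, we have $C^2\beta=O(C^{-1})$ and $C\beta/\Lambda=O(C^{-7})$. On this range,
$$W_g(\beta/\Lambda)=\epsilon\big[(\beta/\beta_*)^h+O(1/C)\big].$$
Monotonicity of $W_g$ now gives
$$b_g^{\rm opt}(\epsilon)=\big[1+O(1/C)\big]\,\Lambda^{-1}(C^6N)^{-1/h}.\tag{10}$$
An algorithm achieving factor $K$ thus approximates $N$ within $K^h[1+O(1/C)]$. Instances with bounded $C$ can be solved by enumerating sign vectors.

### D.2 The small-budget threshold

Given a nonzero matrix, delete its zero columns and scale the largest column norm to one. Let $Q$ be the resulting linear map, so that $h=1$ and $N$ is its $\infty\to2$ norm.

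The constructed state has $D\le2C^2$, $w_y\le1/2$, $H=O(1)$, and $\epsilon=O(C^{-6})$. Hence $\eta_0=O(C^{-2})$. Part (a) follows from (10) and (T4).

### D.3 Unrestricted budgets

Take $\Pi$ from (T5), remove unused variables, and repeat all terms equally often so that $m\ge1/\xi$. Let $d_i$ be the number of terms containing $x_i$, so $\sum_id_i=3m$. Let $Q$ have the coordinates $\partial_i\Pi/\sqrt{d_i}$ and one further coordinate $x_1x_2$. Then $h=2$ and $N\ge1$.

If $\Pi(x)\ge m/2$ for some sign vector $x$, Cauchy–Schwarz and Euler's identity give
$$N^2\ge\frac{\big(\sum_ix_i\,\partial_i\Pi\big)^2}{3m}=\frac{9\,\Pi(x)^2}{3m}\ge\frac{3m}4.$$

If $\max\Pi\le\xi m$, oddness and multilinearity give $|\Pi|\le\xi m$ on the whole cube. For $x,x'$ in the cube, homogeneity then gives
$$\langle\nabla\Pi(x),x'\rangle=\tfrac12\big[\Pi(x+x')-\Pi(x-x')\big]-\Pi(x')\le9\xi m.$$
Thus $\|\nabla\Pi(x)\|_1\le9\xi m$. Since $|\partial_i\Pi|\le d_i$, we get $N^2\le9\xi m+1\le10\xi m$.

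By (10), an algorithm achieving factor $K$ distinguishes the two cases when $\xi<3/(80K^4)$. This proves (b). ∎

## E The Sharp Allowance for the Paired vMF Instance

With $\varrho=\sqrt{\nu^2+x^2}$, the second-order pair of Peng et al. consists of
$$A_{2,\nu}(x)=\frac x{\nu+\varrho}-\frac x{2\varrho^2}+\frac{x(4\nu^2-x^2)}{8\varrho^5}$$
and its antiderivative. They prove $|R_\nu-A_{2,\nu}|\le1/(4\nu^3)$ for $\nu\ge10/9$. We refine their barrier argument by keeping a positive term in the damping coefficient.

**Theorem 8 (Sharp uniform allowance).** Let
$$c_*=\frac18\max_{0\le t\le1}t^{3/2}\sqrt{1-t}\,\big|15t^2-12t+1\big|=0.08345\ldots$$
For all $\nu\ge1$ and $x\ge0$,
$$|R_\nu(x)-A_{2,\nu}(x)|\le c_*\nu^{-3}.$$
Moreover, $\nu^3\sup_x|R_\nu-A_{2,\nu}|\to c_*$ as $\nu\to\infty$.

*Proof.* Put $\varepsilon=1/\nu$, $s=x/\nu$, $S=\sqrt{1+s^2}$, and $t=S^{-2}$. Define
$$\rho_2=\frac{s(4-s^2)}{8S^5}=\frac{t\sqrt{1-t}\,(5t-1)}8,\qquad \rho_3=-\frac{s(s^4-10s^2+4)}{8S^8}=-\frac{t^{3/2}\sqrt{1-t}\,(15t^2-12t+1)}8.$$
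Thus $c_*=\max|\rho_3|$. Substitute $R_\nu=A_{2,\nu}+\delta$ into the Riccati equation $R_\nu'=1-(2\nu+1)R_\nu/x-R_\nu^2$. As in Peng et al. (2026a), this gives
$$\varepsilon\frac{d\delta}{ds}=\mathcal E-\kappa\delta-\delta^2,\qquad \mathcal E=\varepsilon^3\frac{2S}s\rho_3-\varepsilon^4\rho_2^2,\qquad \kappa=\frac{2S}s+\frac\varepsilon{sS^2}+2\varepsilon^2\rho_2.\tag{11}$$

Let $B=c_*\varepsilon^3$. The vector field points strictly inward at $\delta=\pm B$ if $|\mathcal E|+B^2<\kappa B$. It therefore suffices to show
$$\Theta:=\frac{2S}s\big(c_*-|\rho_3|\big)+\varepsilon\Big[\frac{c_*}{sS^2}+2c_*\varepsilon\rho_2-\rho_2^2-c_*^2\varepsilon^2\Big]>0.$$
On $[0,1]$, we have $t^{3/2}\sqrt{1-t}<0.325$ and $t\sqrt{1-t}<0.385$. The first bound gives $c_*<0.163$, and evaluation at $t=0.93$ gives $c_*>0.083$.

- If $s\le1/2$, then $t\ge4/5$, $0\le\rho_2<0.193$, and $1/(sS^2)\ge1.6$. The first term of $\Theta$ is nonnegative. The bracket is at least $c_*(1.6-c_*)-0.038>0$.
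- If $s\ge1/2$, then $t\le4/5$ and $|15t^2-12t+1|\le1.4$. Hence $|\rho_3|<0.057$ and $-1/160\le\rho_2<0.145$. It follows that $\Theta\ge2(c_*-0.057)-c_*/80-0.022-c_*^2>0$.

Since $\delta$ is continuous and $\delta(0)=0$, it can have no first contact with $\pm B$. This proves the bound.

For sharpness, fix a compact interval $\mathcal J\subset(0,\infty)$. Divide (11) by $\varepsilon^3$ and integrate over $\mathcal J$. Using $|\delta|\le B$, we obtain
$$\int_{\mathcal J}\frac{2S}s\big(\rho_3-\nu^3\delta\big)\,ds=O(\varepsilon).$$
So $\liminf\nu^3\sup|\delta|$ is at least the magnitude of the corresponding weighted mean of $\rho_3$ on $\mathcal J$. Shrinking $\mathcal J$ to a maximizer of $|\rho_3|$ gives $c_*$. ∎
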